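# A sharp speed limit for the stable training of Fourier-space score networks at an anisotropic critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are a candidate cure for the critical slowing down of numerical sampling. Del Bono, Biroli, Charbonneau and Gabrié recently found that a second linear layer cuts the time needed to train the score of a critical Gaussian field of side $L$ from $L^2$ to $\log L$. Here we determine how far such gains can go when the field has an arbitrarily small fixed mass along one axis, unknown to the network. We consider linear scores in which each Fourier mode has its own parameters, trained from a small initial output by gradient descent with stable steps. The parameterization may be any fixed o-minimal formula, or any rotation-covariant network, of any size, started from multiples of the identity. If the learning rate may decay by a total factor $\Gamma$, we prove that the best training time over all these architectures is $\Theta(L^2/\sqrt\Gamma+\log L)$. At a constant rate, none of them scales better than a single layer. Logarithmic training requires the rate to fall by a factor of order $L^4/\log^2L$. A layer built from a matrix inverse, tuned to the mode variances, attains the optimum.

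## I. Introduction

Near a continuous phase transition, fluctuations of very different amplitudes coexist. An algorithm that resolves all of them with a single step size slows down as the system grows. Diffusion models replace the physical dynamics by a learned one, but the same spread of amplitudes then enters the loss used to learn it.

Del Bono *et al.* [1] made this effect explicit for the Gaussian limit of the $O(n)$ model. A one-layer convolutional score needs of order $L^2$ gradient steps at criticality, whereas two layers with small initial weights need of order $\log L$. In that model all field components are equivalent, so each Fourier mode poses a scalar problem. Broken symmetry and the reach of overparameterization in other settings were left for future work [1,2].

In this work, we give the field a mass along one internal axis. A single wavevector then carries both a critical and a noncritical fluctuation. We consider linear scores with separate parameters for each mode, small initial output and stable gradient steps, and we optimize over the architecture within the two broad classes of Sec. II B. Our findings are as follows.

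- If the learning rate decays by a total factor of at most $\Gamma$, the optimal training time is
$$T=\Theta\big(L^2/\sqrt{\Gamma}+\log L\big).\tag{1}$$
Any fixed anisotropy thus restores the $L^2$ scaling at a constant rate.
- A layer based on matrix inversion attains Eq. (1). Products of a fixed number of equally initialized layers take of order $L^2$ steps under every stable schedule.
- In the isotropic model of Ref. [1], $\log L$ is optimal among all smooth architectures that treat the modes alike, under stable non-increasing rates. Dense layers started from small multiples of the identity instead need of order $L^2$ steps at a constant rate.

These results also bear on the theory of overparameterization. Training dynamics have been solved for linear diffusion models [3,4], and depth can accelerate learning [5,6]. Iteration lower bounds are known for particular factorizations and initializations [7–9]. The work closest to our mechanism concerns the sharpness of deep linear networks [10–12]. In particular, Fang, Calhoun and Bi [12] find that balanced minima can be much sharper than necessary when the target amplifies the input direction of least variance, as a Gaussian score does. A related instability affects iterations for the matrix square root [13]. Each of these works fixes the parameterization. We know of no earlier bound for this problem that is uniform over architectures, or that identifies the role of $\Gamma$.

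Section II defines the setting and states the main theorem. Section III proves the lower bound, and Sec. IV constructs the matching network. Section V returns to the isotropic model, and Sec. VI concludes. The Appendix shows that some restriction on the architecture is necessary.

## II. Background

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

### A. Anisotropic Gaussian model

Fix $n\ge2$, a mass $\mu>0$ and a unit vector $v\in\mathbb R^n$. The action is
$$\mathfrak S(\varphi)=\frac12\int d^dx\,\big[\,|\nabla\varphi|^2+\mu^2(v\cdot\varphi)^2\big].\tag{2}$$
For $\mu=0$ this is the critical action of Ref. [1]. For $\mu>0$ it describes a critical point with a hard axis. It is also the quadratic action for fluctuations about a state ordered along $v$. Following Ref. [1], we use a periodic lattice of side $L$ with the continuum dispersion relation, and we remove the zero mode.

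Fix a noising time $t\ge0$, and put $\Delta_t=1-e^{-2t}$ and $P=I-vv^{\mathsf T}$. Mode $k$ of the noised field has covariance
$$C=a_kvv^{\mathsf T}+b_kP,\qquad a_k=\Delta_t+\frac{e^{-2t}}{k^2+\mu^2},\qquad b_k=\Delta_t+\frac{e^{-2t}}{k^2}.\tag{3}$$
The ratio $\kappa_k=b_k/a_k$ is largest at $|k|=2\pi/L$, where we call it $\kappa_L$. One has $\kappa_L=\Theta(L^2)$. At $t=0$, for example, $\kappa_L=1+(\mu L/2\pi)^2$.

The trained score multiplies mode $k$ by $-S$, where $S$ is a real $n\times n$ matrix. The population score matching loss of this mode and its relative error are
$$\mathcal L=\tfrac12\big|(S-C^{-1})C^{1/2}\big|^2,\qquad \varepsilon=(\mathcal L/\mathcal L^0)^{1/2},\tag{4}$$
where $\mathcal L^0=\frac12\operatorname{tr}C^{-1}$ is the loss of $S=0$. We call $G=\mathcal L^0-\mathcal L$ the *gain*.

### B. Architectures

An architecture for one mode is a $C^2$ map $\theta\mapsto S(\theta)$ on an open set $U\subset\mathbb R^p$, together with an initial point $\theta_0$. Both may depend on $L,k,t,\mu$, but not on $v$. Random initial weights are handled by conditioning on them. We call the architecture *admissible* if it is of either of the following types.

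**Tame.** Here $S=S(\theta;\xi)$ is a fixed map, definable in an o-minimal expansion of the real field. The hyperparameters $\xi$ and the point $\theta_0$ are arbitrary. By Wilkie's theorem [14], this includes every fixed formula made of arithmetic operations, matrix inverses, roots, exponentials, logarithms and case distinctions. Layerwise learning rates and fixed preconditioners can be absorbed into $\xi$.

**Covariant.** Here $\theta$ is a tuple of $n\times n$ matrices, each initially a multiple of $I$. For every rotation $O$, conjugation by $O$ preserves $U$, and $S(O\theta O^{\mathsf T})=OS(\theta)O^{\mathsf T}$. The number of matrices, and hence the depth and width, may grow arbitrarily with $L$.

The networks of Ref. [1], with one channel per field component, are tame.

### C. Stable gradient descent

A *run* consists of one or more steps $\theta_{j+1}=\theta_j-\eta_jg_j$, where $g_j=\nabla\mathcal L(\theta_j)$ and $\eta_j>0$. It is *stable* if each segment $[\theta_j,\theta_{j+1}]$ lies in $U$ and, on that segment,
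$$\eta_j\|\nabla^2\mathcal L\|\le1.9.\tag{5}$$
This is the usual step-size condition, with the margin used in the one-layer simulations of Ref. [1]. Taylor's formula gives
$$\tfrac1{20}\eta_j|g_j|^2\le G_{j+1}-G_j\le2\eta_j|g_j|^2,\qquad |g_{j+1}|\le3|g_j|.\tag{6}$$
For non-increasing rates, summing a geometric series yields
$$G_T-G_0\le\tfrac14\,9^T\eta_0|g_0|^2.\tag{7}$$

A schedule has *range* $\Gamma$ if $\eta_0\ge\eta_1\ge\dots\ge\eta_0/\Gamma$. The first rate must not depend on $v$. Later rates may be chosen adaptively, and each mode may have its own schedule.

**Theorem 1.** Fix $n\ge2$, $\mu>0$, $t\ge0$, $\sigma\ge1$ and $\delta\in(0,1]$. The following hold for all large $L$ and all $\Gamma\ge1$.

(i) Consider an admissible architecture for a mode with $|k|=2\pi/L$, and assume $\|S(\theta_0)\|\le\sigma/b_k$. Suppose that, for a fraction at least $\delta$ of the axes $v$, a stable run of range $\Gamma$ reaches $\varepsilon\le1/2$ within $T$ steps. Then
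$$T\ge c\,(L^2/\sqrt\Gamma+\log L).$$

(ii) There are architectures, both tame and covariant and with $\|S(\theta_0)\|\le1/b_k$, and one predetermined schedule of range $\Gamma$, with the following property. For every axis and every mode, the run is stable and after $T$ steps satisfies
$$\varepsilon\le c'\,(L^2/\sqrt\Gamma+\log L)/T.$$

The positive constants $c,c'$ and the threshold on $L$ depend only on the fixed quantities and, for a tame architecture in (i), on the map $S(\cdot\,;\cdot)$.

The condition on $S(\theta_0)$ is the small initialization prescribed in Ref. [1].

## III. Lower bound on the training time

We consider one mode. Rescaling $S$ and the learning rates, we may set $a_k=1$ and $b_k=\kappa$, and we assume $\kappa\ge n$. Define
$$x=|Sv|,\qquad y=|SP|.$$
The loss can be written in two ways:
$$\begin{aligned}\mathcal L&=\tfrac12|Sv-v|^2+\tfrac\kappa2|SP-P/\kappa|^2\\&=\mathcal L^0-\operatorname{tr}S+\tfrac\kappa2|S|^2-\tfrac{\kappa-1}2|Sv|^2.\end{aligned}\tag{8}$$
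Since $\frac12\le\mathcal L^0\le1$, the first line shows that
$$\varepsilon\le\tfrac12\quad\Longrightarrow\quad\tfrac14\le x\le2,\qquad y\le2/\sqrt\kappa,\qquad G\ge\tfrac38.\tag{9}$$

### A. Simplified case

The obstruction is easiest to see for $S=W_D\cdots W_1$ with all layers initially equal to $\omega_0I$, where $\omega_0>0$ and $\omega_0^D\le1/\kappa$. The layers stay equal and commute with $C$. Their eigenvalue along $v$ obeys
$$\omega_{j+1}=\omega_j+\eta_j\omega_j^{D-1}(1-\omega_j^D),$$
which is the scalar dynamics of Ref. [1].

The Hessian, however, has additional directions. Let $w\perp v$ be a unit vector. Moving $W_1$ along $vw^{\mathsf T}$ moves $S$ linearly along $\omega^{D-1}vw^{\mathsf T}$, so the loss has curvature $\kappa\omega^{2D-2}$ in this direction. Stability forces $\eta_j\kappa\omega_{j+1}^{2D-2}\le2$. As long as $\omega_j^D<1/4$, it follows that
$$\omega_{j+1}^D-\omega_j^D\le D\eta_j\omega_{j+1}^{2D-2}\le2D/\kappa.$$
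By Eq. (9), every stable schedule therefore needs $T\ge(\kappa-4)/(8D)$.

### B. Flat points are far from the initialization

A general architecture may have flat minima. We show that, for most axes, they cannot be close to $\theta_0$. The argument is in the spirit of Yomdin's quantitative Sard theorem [15] and of Kurdyka's length bounds for tame functions [16].

Let $B(R,\eta,s,\rho)$ be the set of axes $v$ for which some $\theta\in U$, called a *witness*, satisfies
$$\begin{gathered}|\theta-\theta_0|\le R,\qquad\eta|\nabla\mathcal L|\le3R,\qquad\eta\|\nabla^2\mathcal L\|\le2,\\ s\le x\le8s,\qquad y\le\rho s.\end{gathered}\tag{10}$$
This set grows when $\eta$ decreases.

**Lemma 2.** For an admissible architecture, positive $R,\eta,s$, and $0<\rho\le1/2$, a uniformly random axis satisfies
$$\Pr[v\in B(R,\eta,s,\rho)]\le K\Big(\rho+\frac{R}{s\sqrt{\eta\kappa}}\Big).\tag{11}$$
In the covariant case $K=32$. In the tame case $K\ge1$ depends only on the map $S(\cdot\,;\cdot)$.

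*Proof.* Let $v(\alpha)$ traverse a great circle at unit speed. Put $w=v'$ and $z=Sv\cdot Sw$. At fixed $\theta$, Eq. (8) gives
$$\partial_\alpha\mathcal L=-(\kappa-1)z,\qquad\partial_\alpha^2\mathcal L=(\kappa-1)\big(|Sv|^2-|Sw|^2\big).$$

Suppose that $\theta(\alpha)$ is a $C^1$ curve of witnesses. Write $g$ and $H$ for the gradient and Hessian in $\theta$, and use primes for total derivatives along the curve. Then
$$g'=H\theta'+\partial_\alpha g,\qquad-(\kappa-1)z'=\theta'\cdot\partial_\alpha g+\partial_\alpha^2\mathcal L.$$
Eliminating $\partial_\alpha g$ gives the identity
$$|Sv|^2-|Sw|^2=-z'+\frac{\theta'\cdot H\theta'-\theta'\cdot g'}{\kappa-1}.\tag{12}$$
Because $|Sw|\le y\le s/2$ and $\kappa\ge2$, we obtain
$$\tfrac34s^2\le|z'|+\frac4{\eta\kappa}\big(|\theta'|+\eta|g'|\big)^2.$$
Either the first term on the right is at least $s^2/2$, or the second is at least $s^2/4$. In both cases,
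$$1\le\frac{2|z'|}{s^2}+\frac{4\,(|\theta'|+\eta|g'|)}{s\sqrt{\eta\kappa}}.\tag{13}$$

*Covariant case.* If $B$ is nonempty, take one axis in it and one witness, and rotate them together in the plane of a great circle. Conjugation is an isometry that fixes $\theta_0$, so this produces a curve of witnesses with constant $z$. The rotation generator $J$ has norm one. Hence $|\theta'|=|[J,\theta-\theta_0]|\le2R$ and $\eta|g'|=\eta|[J,g]|\le6R$. Equation (13) gives $32R/(s\sqrt{\eta\kappa})\ge1$, which implies Eq. (11).

*Tame case.* Derivatives of definable maps are definable. We also use three standard facts about o-minimal expansions of the real field [17, Chaps. 3, 6, 7]:

1. A definable family of nonempty sets has a definable selection.
2. Outside finitely many points, a definable function of one variable is $C^1$, and its derivative has locally constant sign (positive, negative or zero).
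3. The members of a definable family of finite sets have bounded cardinality.

The conditions (10) are definable jointly in $\theta$, $v$ and all parameters. By fact 1, we can select a witness definably. Restrict the selection to a great circle, treating the plane of the circle as a further parameter.

Now apply facts 2 and 3 in rational charts of the circle. The part of $B$ on the circle consists of finitely many points and at most $K_0$ open arcs, on each of which $z$ and all coordinates of $\theta$ and $g$ are $C^1$ and monotone. The number $K_0$ is independent of all parameters.

On such an arc, monotonicity and $|z|\le8\rho s^2$ give
$$\int|z'|\le16\rho s^2,\qquad\int|\theta'|\le2\sqrt p\,R,\qquad\int\eta|g'|\le6\sqrt p\,R.$$
Integrating Eq. (13) bounds the length of the arc by $32\rho+32\sqrt p\,R/(s\sqrt{\eta\kappa})$. Summing over the arcs and averaging over great circles proves Eq. (11). ∎

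### C. General case

Lemma 2 says that the parameters must travel far, and Eq. (6) says that traveling uses up loss. We show below that, for most axes, the parameters can cover a substantial distance only while the output is of order $T/\kappa$ or less. Little loss is released during that stage, and this is the origin of the square root in Eq. (1).

We allow any initialization. Let $E=\max(0,\sup_v[-G(\theta_0)])$ be the largest initial excess of the loss over $\mathcal L^0$, and put $m=n+\kappa E$.

**Proposition 3.** Take an admissible architecture. Suppose that, for a fraction at least $\delta$ of the axes, a stable run of range $\Gamma$ reaches $\varepsilon\le1/2$ within $T$ steps. There are constants $M,c_0>0$, depending only on $K$ and $\delta$, such that for $\kappa\ge\max(n,M)$,
$$\Gamma\,T\,(T+m)\ge c_0\kappa^2\qquad\text{and}\qquad9^T\ge c_0\,\kappa/m.\tag{14}$$

*Proof.* Set $A=24K/\delta$ and $M=(100A)^2$.

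*Step 1: the available gain.* Equation (8) gives
$$G\le x+\sqrt n\,y-\tfrac\kappa2y^2\le x+\tfrac n\kappa-\tfrac\kappa4y^2.$$
The gain does not decrease along a stable run, so every iterate satisfies
$$0\le G-G_0\le x+\tfrac m\kappa-\tfrac\kappa4y^2.\tag{15}$$
Define $\rho(s)=4/\sqrt{\kappa s}$. If $s\ge Mm/\kappa$, then $\rho(s)\le1/2$, and
$$s\le x<2s\quad\Longrightarrow\quad G-G_0\le3s,\qquad y\le\rho(s)\,s.\tag{16}$$

*Step 2: exceptional axes.* For $i\ge0$, define
$$s_i=2^i\,\frac{M(T+m)}\kappa,\qquad R^2=160\,T\eta_0s_0,\qquad\bar\eta_i=\frac{2^{i/2}A^2R^2}{\kappa s_i^2}.$$
Let $B_*=\bigcup_iB(R,\bar\eta_i,s_i,\rho(s_i))$. By Lemma 2,
$$\Pr[B_*]\le\frac KA\sum_{i\ge0}\big(0.04\cdot2^{-i/2}+2^{-i/4}\big)\le\frac{7K}A<\frac\delta2.$$

*Step 3: confinement.* We claim that for $v\notin B_*$, every stable run with at most $T$ steps and rates at most $\eta_0$ has total length less than $R$.

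Suppose not. Stop the run when its length equals $R$, reducing the last rate if necessary. The shortened run is still stable. By Eq. (6), the endpoint of each step satisfies $\eta_j|g_{j+1}|\le3\eta_j|g_j|\le3R$. It therefore satisfies the first line of Eq. (10) with $\eta=\eta_j$.

Also by Eq. (6), step $j$ has length at most $[20\eta_j(G_{j+1}-G_j)]^{1/2}$. Sort the steps into classes according to the value of $x$ at their endpoint. The increments of $G$ within a class sum to at most the value of $G-G_0$ at the last endpoint of that class.

- For the steps with $x<s_0$, Eq. (15) bounds this sum by $2s_0$. By the Cauchy–Schwarz inequality, their total length is at most $\sqrt{40T\eta_0s_0}=R/2$.
- For the steps with $s_i\le x<2s_i$, Eq. (16) bounds the sum by $3s_i$. Each of them has $\eta_j<\bar\eta_i$, since otherwise its endpoint would witness $v\in B_*$. Their total length is at most
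$$\sqrt{60T\bar\eta_is_i}=2^{i/4}AR\sqrt{\frac{60T}{\kappa s_i}}\le\frac{\sqrt{60}}{100}\,2^{-i/4}R.$$

Since $\sum_i2^{-i/4}<6.3$, all classes together have length less than $0.99R$. This contradiction proves the claim.

*Step 4: the power law.* Let $v\notin B_*$ be a successful axis. By Step 3 and Eq. (9), its successful iterate witnesses $v\in B(R,\eta_0/\Gamma,\frac14,8/\sqrt\kappa)$. Such axes form a fraction at least $\delta/2$, so Lemma 2 gives
$$\frac\delta2\le\frac{8K}{\sqrt\kappa}+\frac{4K}\kappa\sqrt{160M\,\Gamma\,T(T+m)}.$$
For $\kappa\ge M$, the first term on the right is below $\delta/4$. This proves the first inequality in Eq. (14).

*Step 5: the logarithm.* Now put $s_i=2^iMm/\kappa$, and let $x_1$ be the value of $x$ after the first step. If $s_i\le x_1<2s_i$, that step has length at most $R_i=\sqrt{60\eta_0s_i}$. Hence $v\in B(R_i,\eta_0,s_i,\rho(s_i))$.

By Lemma 2, these sets have total measure at most $\sum_i12K/\sqrt{\kappa s_i}<\delta$. Some successful axis therefore has $x_1<s_0$. For this axis, Step 1 gives $G_0\le G_1\le2s_0$ and $G_1-G_0\le2s_0$. Equation (6) then gives $\eta_0|g_0|^2\le40s_0$, and Eqs. (7) and (9) yield
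$$\tfrac38\le2s_0+10\cdot9^Ts_0.$$
Thus $9^T\ge\kappa/(32Mm)$. ∎

If $\|S(\theta_0)\|\le\sigma/\kappa$, then $E\le n(\sigma+\sigma^2/2)/\kappa$, and so $m\le3n\sigma^2$. Taking $\kappa=\kappa_L$ in Eq. (14) proves Theorem 1(i).

### D. Summary

At a constant stable rate and from a small output, every admissible architecture needs at least of order $\kappa_k\asymp k^{-2}$ steps to learn a long-wavelength mode. The largest learned wavelength thus grows no faster than $T^{1/2}$, as under diffusive dynamics. By Eq. (14), this remains true whenever the initial loss is $O(\mathcal L^0)$.

Some condition on the initialization is needed. A single layer started at $S=I$ is already exact along $v$, and one step of rate $1/\kappa$ makes it exact on $P$. In that case $m\asymp\kappa^2$, and the first inequality in Eq. (14) is saturated.

## IV. Inverse-layer network

The lower bound suggests a design. The parameters should cover most of their distance while the output is tiny, and the output should then grow while they barely move. A function with a pole behaves in this way.

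### A. Architecture

We restore the variances $a_k,b_k$ and put $\nu_k=a_k^{-1}-b_k^{-1}$. For $\beta>0$, define
$$\psi(\omega)=\frac{\beta(\omega^{-1}-1)+\omega^{-2}-1}{\kappa_L},\qquad h(\omega)=\frac\beta\omega+\frac2{\omega^2},$$
so that $\psi'=-h/(\kappa_L\omega)$. Each mode has one trainable $n\times n$ matrix $\theta$, initially zero, and
$$S=b_k^{-1}I+\nu_k\,\psi(W),\qquad W=I+\frac\theta{\nu_k\sqrt{a_k}}.\tag{17}$$
This map is defined whenever $W$ is invertible. It is tame and covariant, and it uses the variances but not the axis.

Since $C^{-1}=b_k^{-1}I+\nu_kvv^{\mathsf T}$, the loss is $\mathcal L=a_k\nu_k^2\,\ell(W)$, where
$$\ell(W)=\tfrac12\big|(\psi(W)-vv^{\mathsf T})\hat C^{1/2}\big|^2,\qquad\hat C=vv^{\mathsf T}+\kappa_kP.$$
With the scaling in Eq. (17), gradient descent on $\mathcal L(\theta)$ is exactly gradient descent on $\ell(W)$, and the two Hessians coincide.

### B. Gradient-descent dynamics

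Consider a point $W=\omega vv^{\mathsf T}+P$ with $0<\omega\le1$ and $\psi(\omega)\le1$. The last condition implies $\omega^{-2}\le\kappa_L+1\le2\kappa_L$. At this point $\psi(W)=\psi(\omega)vv^{\mathsf T}$, so
$$\nabla\ell=(1-\psi)\frac h{\kappa_L\omega}\,vv^{\mathsf T}.$$
Gradient descent therefore preserves this form of $W$.

We next bound the Hessian in every direction $X$, including directions that do not commute with $W$. We have
$$D^2\ell[X,X]=\big|D\psi[X]\,\hat C^{1/2}\big|^2-(1-\psi)\,v^{\mathsf T}D^2\psi[X,X]\,v.$$
With $V=W^{-1}$, the derivatives are
$$\begin{aligned}\kappa_LD\psi[X]&=-(\beta VX+V^2X+VXV)\,V,\\ \kappa_LD^2\psi[X,X]&=2\,(\beta VXVXV+V^2XVXV+VXV^2XV+VXVXV^2).\end{aligned}$$
Here $\|V\|=1/\omega$ and $\|V\hat C^{1/2}\|^2=\max(\omega^{-2},\kappa_k)\le2\kappa_L$.

The first term of $D^2\ell$ is thus at most $2h^2|X|^2/\kappa_L$. The second has modulus at most $(2\beta\omega^{-3}+6\omega^{-4})|X|^2/\kappa_L\le2h^2|X|^2/\kappa_L$. Hence
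$$\|\nabla^2\ell\|\le4h(\omega)^2/\kappa_L.\tag{18}$$

Starting from $\omega_0=1$ and writing $\psi_j=\psi(\omega_j)$, choose
$$\eta_j=\frac{\kappa_L}{8h(\omega_j)^2},\qquad\text{so that}\qquad\omega_{j+1}=\omega_j\Big[1-\frac{1-\psi_j}{8(\beta\omega_j+2)}\Big].\tag{19}$$
This recursion involves neither $v$ nor $k$. One predetermined schedule therefore serves all axes and modes.

*Stability.* Assume $0\le\psi_j<1$. Then $\frac{15}{16}\omega_j\le\omega_{j+1}<\omega_j$. Along the step, $|\psi'|$ and $h^2$ grow by a factor of at most $(16/15)^4<2$. Consequently
$$0<\psi_{j+1}-\psi_j\le\frac{1-\psi_j}{4\kappa_L\omega_j^2}\le\frac{1-\psi_j}2.$$
By induction, $\psi_j<1$ for all $j$. Equation (18) then gives $\eta_j\|\nabla^2\ell\|\le1$ on every segment.

*Convergence.* The function $\Phi(\omega)=\beta\omega+2\ln\omega$ is concave, so Eq. (19) gives
$$\Phi(\omega_{j+1})\le\Phi(\omega_j)-\tfrac18(1-\psi_j).$$
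It starts at $\beta$ and stays above $-\ln(2\kappa_L)$. Moreover $\mathcal L=a_k\nu_k^2(1-\psi)^2/2\le(1-\psi)^2\mathcal L^0$. Since $\psi_j$ increases,
$$\varepsilon\le1-\psi_T\le8\,[\beta+\ln(2\kappa_L)]/T.\tag{20}$$

*Range.* The rates decrease, and $h(\omega_j)-h(1)\le2\kappa_L\psi_j\le2\kappa_L$. Hence $\eta_0/\eta_j\le(1+2\kappa_L/\beta)^2$.

For $\Gamma\ge4$, choose $\beta=4\kappa_L/\sqrt\Gamma$. The range is then at most $\Gamma$, and Eq. (20) is the bound claimed in Theorem 1(ii). For $\Gamma<4$, use instead the single layer $S=\theta/\sqrt{b_k}$ with $\theta_0=0$ and $\eta=1$. Its Hessian has norm one, and $\varepsilon\le(1-1/\kappa_L)^T\le\kappa_L/T$. This completes the proof of Theorem 1. ∎

### C. Summary

For $\Gamma=L^\gamma$ with $0\le\gamma<4$, the optimal dynamical exponent of training in our setting is exactly $2-\gamma/2$. Logarithmic training is possible precisely when $\Gamma$ is at least of order $L^4/\log^2L$. At fixed $n$, the inversions add $O(L^d)$ operations to a forward pass, which is less than the cost of the Fourier transform.

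## V. The isotropic model revisited

We now return to a single component with $\mu=0$, as studied in Ref. [1].

### A. The logarithm is optimal

A mode of variance $b$ with kernel $u(\theta)$ has loss $\mathcal L_b=(bu-1)^2/(2b)$. Let $b'>b''$ be the two largest distinct variances. Both are of order $L^2$.

**Proposition 4.** Suppose that all modes use the same $C^2$ map $u$, the same initial point and the same first rate, and that all runs are stable with non-increasing rates. Halving the nonzero initial loss of a mode of variance $b$ requires $9^T\ge b''/(10b)$. For $|k|$ of order one, this means $T\ge\log_3L-O(1)$.

*Proof.* For every mode, $|g_0|^2=2b\,\mathcal L_b(\theta_0)\,|\nabla u(\theta_0)|^2$. At least one of $b',b''$ has a nonzero initial loss. The first step cannot remove more than this loss, so Eq. (6) gives $\eta_0|\nabla u(\theta_0)|^2\le10/b''$. By Eq. (7), $T$ steps then remove at most a fraction $5\cdot9^Tb/b''$ of $\mathcal L_b(\theta_0)$. ∎

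This argument needs neither admissibility nor a small initialization.

### B. Dense layers

In a network without convolutional weight sharing, two different Fourier modes can play the roles of $v$ and $w$.

**Corollary 5.** Let $C$ be any positive definite covariance, with largest eigenvalue $b$. Let $S$ be built from trainable dense matrices of the same size as $C$ and scalar constants, using sums, products, transposes and inverses. Suppose that all matrices start as multiples of $I$ and that $\|S(\theta_0)\|\le1/b$. A stable run of range $\Gamma$ that learns an eigenmode of variance $a$ to relative error $1/3$ has
$$T\ge c\,\frac b{a\sqrt\Gamma},$$
where $c>0$ is an absolute constant.

*Proof.* We may assume that $b/a$ exceeds a large absolute constant. Work in an eigenbasis of $C$. Conjugation by a diagonal sign matrix preserves the loss and $\theta_0$, so all iterates are diagonal.

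On block-diagonal parameters, the loss is a sum over blocks. The $2\times2$ block with variances $a$ and $b$ therefore follows gradient descent for a covariant architecture with $n=2$. This run is stable, because its Hessian is a restriction of the full Hessian.

Likewise, the $1\times1$ block of variance $b$ follows a stable run, so its loss never exceeds its initial value, which is at most $2/b$. At the final step, the $2\times2$ block thus has $\varepsilon^2\le1/9+4a/b\le1/4$. Rotating this run gives a successful run for every axis. Proposition 3 now applies with $K=32$, $\delta=1$ and $m\le6$. ∎

For the critical field, $b/a\asymp L^2$ at wavevectors of order one. Under the assumptions of the corollary, no depth gives dense networks the acceleration of Ref. [1] at a constant rate.

## VI. Conclusions

We have determined the optimal training time of admissible Fourier-space architectures for an anisotropic critical Gaussian field, under stable gradient descent from a small output. When a critical and a massive direction share a wavevector, the exponent is set by the range of the learning rate. The choice of architecture decides whether that exponent is attained, and inversion attains it where a fixed product of equally initialized layers does not.

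The lower bound concerns the score error, and we have not converted it into a bound on generated samples. It is also specific to the training dynamics. The axis could be found by diagonalizing a covariance matrix, after which the problem is again scalar.

Momentum, data-dependent preconditioning, unstable steps, parameters shared between modes and scores that are nonlinear in the field all lie outside Theorem 1. The matching schedule is tuned to known variances, and we have not analyzed its response to gradient noise. It remains open whether Eq. (1) can be attained with several unknown masses.

## Appendix: A fast architecture of growing complexity

Theorem 1(i) does not extend to arbitrary $C^2$ architectures. We show this by storing the axis in a phase that winds of order $L$ times, an idea familiar from analog coding [18].

Take $n=2$, $a_k=1$ and $b_k=\kappa\to\infty$. Write $v=(\cos\alpha,\sin\alpha)$ and $\zeta=e^{2i\alpha}$, and let $w\perp v$ be a unit vector. For $z\in\mathbb C$, let $Z(z)$ be the symmetric traceless matrix with first row $(\operatorname{Re}z,\operatorname{Im}z)$. Then $vv^{\mathsf T}=[I+Z(\zeta)]/2$.

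Put $\tau=1/\kappa$, $N=\lceil\sqrt\kappa\,\rceil$ and $\hat z=z/|z|$. Fix a smooth cutoff $\chi$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. The learning rate is a constant $\eta\le1/10$, chosen below. The parameters $z_1,z_2\in\mathbb C$ start at zero, and
$$S=\frac I\kappa+\tau Z(z_1)+\tau^4\chi\Big(\frac{|z_1|}{\eta\tau}\Big)\operatorname{Re}(\bar z_2\hat z_1^N)\,I+\chi\Big(\frac{|z_2|}{\eta\tau^4}\Big)|z_2|^2\,\frac{I+Z(\zeta_*)}2.$$
Here $\zeta_*$ is the $N$th root of $\hat z_2$ nearest to $\hat z_1$. The map is smooth on the open set where $|z_2|<\eta\tau^4/4$ or $\operatorname{Re}(\bar z_2z_1^N)>0$.

*Dynamics.* Reflection symmetry about $v$ keeps $z_1=r_1\zeta$ and $z_2=r_2\zeta^N$ with $r_1,r_2$ real. The first step gives $r_1=\eta\tau[1+o(1)]$ and $r_2=0$. The second gives $r_2=\eta\tau^4[1+o(1)]$. Both cutoffs then equal one, and the eigenvalues of $S-I/\kappa$ along $v$ and $w$ are $\tau r_1+\tau^4r_2+r_2^2$ and $-\tau r_1+\tau^4r_2$.

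For $O(\log\kappa)$ steps, and while $r_2^2\le2/3$, we have by induction $r_1=O(\tau\log\kappa)$ and
$$\Delta r_1=\eta\tau\,[1-r_2^2+o(1)],\qquad\Delta r_2=\eta(\tau^4+2r_2)\,[1-r_2^2+o(1)].$$
Thus $r_1$ increases, and $r_2$ grows by a factor of at least $1+\eta/2$ per step. After $O(\log\kappa)$ steps, $2/3<r_2^2\le1$, and so $\varepsilon\le1/3+o(1)$.

*Stability.* The Hessian is
$$D^2\mathcal L[X,X]=\big|DS[X]\,C^{1/2}\big|^2+\big\langle SC-I,\,D^2S[X,X]\big\rangle,$$
and $\|SC-I\|\le2$ on all segments of the run.

The second and third terms of $S$ have first derivatives $o(\kappa^{-1/2})$ and second derivatives $O(\tau^2N^2/\eta^2)=o(1)$. The last term depends locally on $z_2$ alone, and its first two derivatives are bounded independently of $\eta$ and $\kappa$. Since $\zeta_*=\zeta$ along the run, its first derivative maps $w$ to a vector of norm $O(|X|/N)$.

Because $\kappa\le N^2$, it follows that $\|\nabla^2\mathcal L\|\le C_0+o(1)$ for an absolute constant $C_0$. The choice $\eta=\min(1/10,1/C_0)$ gives a stable run of $O(\log L)$ steps at a constant rate. This architecture escapes Theorem 1(i) because its winding number $N$ grows with $L$.
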